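\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{ko}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{ex}[tm]{Example}
\numberwithin{equation}{section}

\def\wtd{\widetilde}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cX{\mathcal{X}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}
\def\cY{\mathcal{Y}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\RelGap}{RelGap}
\DeclareMathOperator{\Rem}{Rem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[A $\sin\Theta$ theorem without spectral dichotomy]{A $\sin\Theta$ Theorem without Spectral Dichotomy for Matrix Pairs with a Local Mass Matrix}
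\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound, in the spectral norm, the rotation of an eigenspace of a positive definite pair $(H,M)$ whose eigenvalues interlace arbitrarily with the remaining ones. The matrix $M$ is diagonal, or local in a sense which covers standard finite element mass matrices. The perturbation has relative size $\eta$, entrywise for $M$ and in the sense of forms for $H$. In the $M$-scalar product the rotation is at most $C\eta\,(1/\RelGap+\log\log 16\rho)$, where $\rho$ is the constant of spectral equivalence between $H$ and a diagonally dominant matrix, and $C$ depends only on the locality constant of $M$. The double logarithm is sharp. For diagonal $M$ the bound is uniform over all tridiagonal $H$, and we show that no uniform bound exists for pentadiagonal $H$. Nor does one exist in any scalar product $\alpha H+\beta M$ with fixed $\alpha>0$, $\beta\ge0$, even for diagonally dominant $H$ and diagonal $M$.
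\end{abstract}
\maketitle

\section{Introduction and motivation}

Let $(H,M)$ and $(\wtd H,\wtd M)=(H+\delta H,M+\delta M)$ be pairs of positive definite Hermitian $n\times n$ matrices, and let $\cX_1$ and $\wtd\cX_1$ be spanned by equally many of their eigenvectors. We ask how far apart these subspaces can be when the selected eigenvalues are scattered among the others in an arbitrary way. Suppose that $M$ and $\delta M$ are real, that
\begin{equation}\label{pert}
|x^*\delta Hx|\le\eta\,x^*Hx\quad(x\in\C^n),\qquad |\delta M_{ij}|\le\eta\,M_{ij}\quad(1\le i,j\le n),
\end{equation}
and that $\rho^{-1}L\le H\le\rho L$ for a real diagonally dominant matrix $L$. If $M$ is diagonal, or more generally $\sigma$-local with respect to $L$ (Definition \ref{local}), we prove
\begin{equation}\label{main}
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|_2\le C_\sigma\,\eta\,\Big(\frac1{\RelGap}+\log\log16\rho\Big).
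\end{equation}
The angles are taken in the scalar product $x^*My$, and $\RelGap$ is the usual relative gap. Apart from $\rho$ and $\sigma$, no information on the dimension, the conditioning of the pair or the arrangement of the eigenvalues enters.

Our starting point is the work of Grubi\v{s}i\'c, Truhar and Veseli\'c \cite{GTV}, which extends the $\sin\Theta$ theorems of \cite{DK,GV,Li} to pairs in the $M$-scalar product. Their Theorem 3.4 allows general relative perturbations of $M$ and all unitarily invariant norms, but it needs a \emph{spectral dichotomy}: one group of eigenvalues must lie entirely below the other. For interlaced spectra they pass to the Frobenius norm, in which a perturbation (\ref{pert}) can have relative size $\eta\sqrt n$. The same division is found in the later work \cite[Theorems 2.1 and 2.2]{BLMT}. For related $\tan\Theta$ theorems see \cite{MTK}.

For absolute perturbations of a single Hermitian matrix, interlacing costs only a constant factor \cite{BDM}. A perturbation of $M$ behaves differently. It leads to the Schur multiplier $\wtd\lambda/(\lambda-\wtd\lambda)$, which on a widely spread spectrum acts like triangular truncation and has no bound independent of $n$. This obstruction is familiar from McIntosh's example \cite{Mc72} and from the perturbation of the Cholesky factor \cite{DOV}. Hence (\ref{main}) cannot be obtained from the Sylvester equation alone. The proof has to use the relation between the entries of $\delta M$ and the eigenvectors.

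The assumptions are met by many discretized problems. For scalar uniformly elliptic equations on shape regular meshes, $\rho$ and $\sigma$ are independent of the mesh size, the grading and the domain. With a lumped mass matrix they are also independent of coefficient jumps between elements and of the size of a boundary or volume penalty. Details are in Appendix \ref{App}. For diagonal $M$ the estimate applies to \emph{every} positive definite $H$, with some $\rho$.

We then examine the limits of (\ref{main}). The order $\log\log\rho$ is attained (Example \ref{sharp}). The question of the best scalar product $\alpha H+\beta M$ was left open in \cite[Remark 4.1]{GTV}. If one asks for a bound which is uniform over diagonally dominant $H$, diagonal $M$ and interlaced spectra, then only $\alpha=0$ is possible (Theorem \ref{energy}). Finally, sparsity cannot replace diagonal dominance. For diagonal $M$ there is a uniform bound for all tridiagonal $H$ (Corollary \ref{cor}) and none for pentadiagonal $H$ (Theorem \ref{penta}).

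Our method comes from harmonic analysis. We make the perturbation complex and bound the imaginary powers of $M^{-1}H$ by a quadratic estimate, as in \cite{Mc86}. The closest earlier results known to us are those of McIntosh and Nahmod \cite{MN} and of Duong and Ouhabaz \cite{DO} on products of a complex function and an elliptic operator. They work with heat kernel bounds, which general matrices do not have. We use instead the weighted averages of David, Journ\'e and Semmes \cite{DJS}, see also \cite{CJS}. We control them by a Bellman function of the type used for Carleson's embedding in \cite{NTV}, evaluated along the heat flow as in \cite{CD}.

\section{Notation and the general setting}

For positive definite $G$ we write $\|x\|_G=(x^*Gx)^{1/2}$ and use the same symbol for the induced operator norm. The spectral norm is $\|\cdot\|_2$. Products, quotients and moduli of vectors are taken entrywise.

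\subsection{Eigendecompositions, angles and gaps}
Choose $X=[X_1\ X_2]$ and $\wtd X=[\wtd X_1\ \wtd X_2]$, partitioned in the same way, such that
$$
X^*HX=\Lambda=\Lambda_1\oplus\Lambda_2,\quad X^*MX=I,\qquad
\wtd X^*\wtd H\wtd X=\wtd\Lambda=\wtd\Lambda_1\oplus\wtd\Lambda_2,\quad\wtd X^*\wtd M\wtd X=I,
$$
with $\Lambda$ and $\wtd\Lambda$ diagonal. The eigenvalues are not ordered. Put $\cX_1=\Ran X_1$, $\wtd\cX_1=\Ran\wtd X_1$ and
$$
\|\sin\Theta_G(\cX_1,\wtd\cX_1)\|_2=\max_{0\ne y\in\wtd\cX_1}\ \min_{x\in\cX_1}\frac{\|y-x\|_G}{\|y\|_G},\qquad
\RelGap=\min_{\lambda\in\Lambda_2,\ \wtd\lambda\in\wtd\Lambda_1}\frac{|\lambda-\wtd\lambda|}{\sqrt{\lambda\wtd\lambda}}.
$$

\subsection{Diagonal dominance and local mass matrices}
A matrix $L$ is called \emph{diagonally dominant} if it is real symmetric and $L_{ii}\ge\sum_{j\ne i}|L_{ij}|$ for all $i$. Equality is allowed. We fix a positive definite $L$ of this kind and a number $\rho\ge1$ with
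\begin{equation}\label{equiv}
\rho^{-1}L\le H\le\rho L ,
\end{equation}
and we put $c_{ij}=\max(-L_{ij},0)$ for $i\ne j$.

\begin{df}\label{local}
Let $M$ be positive definite with nonnegative entries. Let $\mu_i=\sum_jM_{ij}$, and let $D=\diag(\mu_i)$ be the lumped mass matrix. For $\sigma\ge1$ we call $M$ \emph{$\sigma$-local} with respect to $L$ if
$$
D\le\sigma M\qquad\text{and}\qquad\frac{M_{ij}}{\mu_i}\le\sigma\,\frac{c_{ij}}{L_{ii}}\quad(i\ne j).
$$
\end{df}

A diagonal $M$ is $1$-local with respect to every $L$. We always have $M\le D$, because $D-M$ is diagonally dominant.

\subsection{Complex perturbations}
Until the end of Section \ref{sec:main} we assume (\ref{pert}) with $\eta>0$ and real symmetric $\delta M$, we assume (\ref{equiv}), and $M$ is $\sigma$-local. The letter $C$ denotes absolute constants, and $C_\sigma$ denotes constants depending only on $\sigma$. Set
$$
H_z=H+z\,\delta H,\qquad M_z=M+z\,\delta M,\qquad z\in\C,\quad|z|\le R:=\frac1{2\sigma\eta}.
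$$

\begin{lem}\label{LM}
For $|z|\le R$ and all $x,y\in\C^n$,
\begin{equation}\label{half}
|y^*(H_z-H)x|\le\tfrac12\|y\|_H\|x\|_H,\qquad|y^*(M_z-M)x|\le\tfrac12\|y\|_M\|x\|_M .
\end{equation}
Let $(A,A_z)$ stand for $(H,H_z)$ or for $(L,L)$. For $t>0$ put $\|x\|_{t,A}^2=\|x\|_M^2+t\|x\|_A^2$. Then $M_z+tA_z$ is invertible, and if $|g^*w|\le\gamma\|g\|_{t,A}$ for all $g$, then $\|(M_z+tA_z)^{-1}w\|_{t,A}\le2\gamma$.
\end{lem}

\begin{proof}
The bound for $H_z$ is immediate. For $M_z$ use
$$
|y^*\delta Mx|\le\eta\,|y|^TM|x|\le\eta\|y\|_D\|x\|_D\le\sigma\eta\|y\|_M\|x\|_M .
$$
It follows that $\re x^*(M_z+tA_z)x\ge\frac12\|x\|_{t,A}^2$, which gives the remaining claims.
\end{proof}

\section{The main result}\label{sec:main}

The proof of (\ref{main}) has three preparatory steps, each ending in a theorem.
\begin{enumerate}
\item For a complex diagonal mass matrix we split a vector, at every scale $t$, into a smooth part and an oscillating part, with square integrable bounds.
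\item We deduce a quadratic estimate for the resolvent of $(H_z,M_z)$, losing a factor $1+\log\rho$.
\item We return to real perturbations and show that imaginary powers are Lipschitz. Here the loss is reduced to its logarithm.
\end{enumerate}
An average of imaginary powers then separates the two groups of eigenvalues.

\subsection{The first step---weighted averages on a network}
A \emph{network} is a finite set $V$ with masses $\mu_x>0$ and weights $w_{xy}=w_{yx}\ge0$. For $f,g:V\to\C$ put $\langle f,g\rangle=\sum_x\mu_xf_x\bar g_x$, $\|f\|^2=\langle f,f\rangle$ and
$$
(\Delta f)_x=\frac1{\mu_x}\sum_yw_{xy}(f_y-f_x),\qquad
\cE(f)=-\langle\Delta f,f\rangle=\frac12\sum_{x,y}w_{xy}|f_x-f_y|^2 .
$$
The matrices $P_s=e^{s\Delta}$, $s\ge0$, are stochastic and selfadjoint for $\langle\cdot,\cdot\rangle$. Let $b:V\to\C$ take values in the disc $\mathbb B=\{B:|B-1|\le\frac12\}$. Then so does $B_s=P_sb$, and we can define
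$$
W_sf=\frac{P_s(bf)}{P_sb}.
$$

For a smooth function $\Psi$ of several complex variables, with real differential $d\Psi$, write
$$
\Rem\Psi(\xi,\xi')=\Psi(\xi')-\Psi(\xi)-d\Psi(\xi)(\xi'-\xi).
$$
If every component of $\xi_s:V\to\C^k$ solves $\partial_s\xi=\Delta\xi$, the chain rule gives
\begin{equation}\label{chain}
\big((\Delta-\partial_s)\Psi(\xi_s)\big)(x)=\frac1{\mu_x}\sum_yw_{xy}\Rem\Psi\big(\xi_s(x),\xi_s(y)\big).
\end{equation}

\begin{lem}\label{bellman}
For every $f$ and $t>0$,
$$
\int_0^t\cE(W_sf)\,ds\le87\,\langle(I-P_t)f,f\rangle\le87\min\{\|f\|^2,\ t\,\cE(f)\}.
$$
\end{lem}

\begin{proof}
For $B\in\mathbb B$ let $r(B)=1-|B-1|^2\in[\frac34,1]$, and let $\Psi(B,F)=|F|^2/r(B)$. With $\zeta=F/r(B)$ and $\zeta'=F'/r(B')$, expansion gives
$$
\Rem\Psi\big((B,F),(B',F')\big)=r(B')\,|\zeta'-\zeta|^2+|\zeta|^2|B'-B|^2 .
$$
We have $F/B=\zeta\,k(B)$, where $k(B)=r(B)/B=1+\bar B/B-\bar B$. On $\mathbb B$ the function $k$ satisfies $|k|^2\le4r$ and has Lipschitz constant at most $5$. Therefore
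\begin{equation}\label{rem}
\Big|\frac{F'}{B'}-\frac FB\Big|^2\le\Big(2\,r(B')^{1/2}|\zeta'-\zeta|+5|\zeta||B'-B|\Big)^2\le29\Rem\Psi .
\end{equation}
Take $\xi_s=(B_s,P_s(bf))$ and $\Gamma_s(x)=\mu_x^{-1}\sum_yw_{xy}|(W_sf)_y-(W_sf)_x|^2$. By (\ref{chain}), (\ref{rem}) and the positivity of $P_{t-s}$,
$$
P_{t-s}\Gamma_s\le29\,P_{t-s}(\Delta-\partial_s)\Psi(\xi_s)=-29\,\partial_s\big(P_{t-s}\Psi(\xi_s)\big).
$$
Since $\Psi\ge0$ and $\Psi(\xi_0)\le3|f|^2$, integration yields $\int_0^tP_{t-s}\Gamma_s\,ds\le87\,P_t(|f|^2)$ at every point of $V$.

Subtracting a constant from $f$ subtracts the same constant from $W_sf$ and leaves $\Gamma_s$ unchanged. At the point $x$ we may therefore replace the right-hand side by $87\,P_t(|f-f_x|^2)(x)$. Multiply by $\mu_x$ and sum over $x$. The left-hand side becomes $2\int_0^t\cE(W_sf)\,ds$, and the right-hand side becomes $2\cdot87\,\langle(I-P_t)f,f\rangle$. The last inequality of the lemma follows from $1-e^{-t\lambda}\le\min\{1,t\lambda\}$.
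\end{proof}

\begin{tm}\label{step1}
Let $b\in\C^n$ satisfy $|b_i-1|\le\frac12$. For every $f\in\C^n$ there are vectors $v_t$ and numbers $a(t)\ge0$, continuous in $t>0$, such that
\begin{gather}
|g^*D\,b\,(f-v_t)|\le t\,a(t)\,\|g\|_L\qquad(g\in\C^n),\label{osc}\\
\int_0^\infty\big(\|v_t\|_L^2+a(t)^2\big)\,dt\le C\|f\|_D^2 .\label{sq}
\end{gather}
\end{tm}

\begin{proof}
We first prove the statement on a network, with $\cE$ in place of $\|\cdot\|_L^2$. Put $v_t=P_tW_tf$. Then $\cE(v_t)\le\cE(W_tf)$, so $\int_0^\infty\cE(v_t)\,dt\le87\|f\|^2$.

For the function $\Phi(B,F,G)=FG/B$ one has
$$
\Rem\Phi\big((B,F,G),(B',F',G')\big)=B'\Big(\frac{F'}{B'}-\frac FB\Big)\Big(\frac{G'}{B'}-\frac GB\Big).
$$
Let $\xi_s=(B_s,P_s(bf),P_s(bg))$. The symmetry of $P_s$ gives $\sum_x\mu_x\Phi(\xi_s(x))=\sum_x\mu_x(b\,v_s\,g)_x$, and $v_0=f$. Multiply (\ref{chain}) by $\mu_x$ and sum over $x$, so that the term with $\Delta$ drops out. Integrating in $s$ and using $|B_s|\le\frac32$, we obtain
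\begin{equation}\label{bil}
\Big|\sum_x\mu_x\big(b\,(f-v_t)\,g\big)_x\Big|\le3\int_0^t\cE(W_sf)^{1/2}\cE(W_sg)^{1/2}\,ds .
\end{equation}
Lemma \ref{bellman} and an integration by parts give $\int_0^ts^{-1/2}\cE(W_sg)\,ds\le174\,t^{1/2}\cE(g)$. By the Cauchy--Schwarz inequality, (\ref{bil}) is at most $t\,a(t)\,\cE(g)^{1/2}$, where
$$
a(t)^2=9\cdot174\;t^{-3/2}\int_0^ts^{1/2}\cE(W_sf)\,ds .
$$
Fubini's theorem shows that $\int_0^\infty a^2\,dt=18\cdot174\int_0^\infty\cE(W_sf)\,ds\le C\|f\|^2$. Replacing $g$ by $\bar g$ finishes the network case.

For $L$ we use Gremban's doubling \cite{Gr}. Let $V=\{1,\dots,n\}\times\{+,-\}$, with mass $\mu_i$ at $(i,\pm)$. For $i\ne j$ join $(i,\pm)$ to $(j,\pm)$ with weight $c_{ij}$, and to $(j,\mp)$ with weight $\max(L_{ij},0)$. Join $(i,+)$ to $(i,-)$ with weight $\frac12(L_{ii}-\sum_{j\ne i}|L_{ij}|)$. The odd extension $\hat f(i,\pm)=\pm f_i$ satisfies $\cE(\hat f)=2\|f\|_L^2$ and $\|\hat f\|^2=2\|f\|_D^2$. Extend $b$ evenly. As $P_t$ preserves parity, $P_tW_t\hat f$ is the odd extension of a vector $v_t$. The network estimates for odd test functions are then (\ref{osc}) and (\ref{sq}), up to constant factors which we absorb in $a$.
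\end{proof}

\subsection{The second step---a quadratic estimate}

\begin{tm}\label{step2}
Let $|z|\le R$, $f\in\C^n$ and $u_t=(M_z+tH_z)^{-1}M_zf$. Then
$$
\Big(\int_0^\infty\|u_t\|_H^2\,dt\Big)^{1/2}\le C_\sigma(1+\log\rho)\,\|f\|_M .
$$
\end{tm}

\begin{proof}
We begin with the pair $(L,M_z)$ and show that $y_t=(M_z+tL)^{-1}M_zf$ satisfies
\begin{equation}\label{model}
\int_0^\infty\|y_t\|_L^2\,dt\le C_\sigma\|f\|_M^2 .
\end{equation}
Write the row sums of $M_z$ as $\mu_ib_i$. By (\ref{pert}), $|b_i-1|\le|z|\eta\le\frac12$. Take $v_t$ and $a(t)$ from Theorem \ref{step1}, fix $t$, and put $r=f-v_t$. Since $M_z=M_z^T$,
\begin{equation}\label{split}
g^*M_zr=g^*D\,b\,r-\sum_{i<j}(M_z)_{ij}\,\overline{(g_i-g_j)}\,(r_i-r_j).
\end{equation}
Let $\theta_i=\mu_i/L_{ii}$ and $\theta_{ij}=\min\{\theta_i,\theta_j\}$. Locality gives $|(M_z)_{ij}|\le\frac32\sigma\,\theta_{ij}c_{ij}$. Diagonal dominance gives, for every $g$,
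\begin{equation}\label{inv}
\sum_{i<j}c_{ij}|g_i-g_j|^2\le\|g\|_L^2\le2\sum_iL_{ii}|g_i|^2,\qquad
\sum_{i<j}\theta_{ij}c_{ij}|g_i-g_j|^2\le2\|g\|_D^2 .
\end{equation}

Consider first the terms of (\ref{split}) with $\theta_{ij}\le t$. By the Cauchy--Schwarz inequality and (\ref{inv}), their sum is at most $\frac32\sigma\,t\,(a_1(t)+\|v_t\|_L)\|g\|_L$ in modulus, where
$$
a_1(t)^2=t^{-2}\sum_{i<j,\ \theta_{ij}\le t}\theta_{ij}^2c_{ij}|f_i-f_j|^2,\qquad
\int_0^\infty a_1^2\,dt=\sum_{i<j}\theta_{ij}c_{ij}|f_i-f_j|^2\le2\|f\|_D^2 .
$$

The terms with $\theta_{ij}>t$ involve only the entries $r_i$ with $\theta_i>t$. Let $r'$ consist of these entries, with zeros elsewhere. Then $\|r'\|_L^2\le(2/t)\|r'\|_D^2$ by (\ref{inv}), so (\ref{osc}) gives
$$
\tfrac12\|r'\|_D^2\le|r'^*D\,b\,r|\le(2t)^{1/2}a(t)\|r'\|_D .
$$
By (\ref{inv}) again, the sum of these terms is at most $3\sigma\|r'\|_D\|g\|_D\le C_\sigma t^{1/2}a(t)\|g\|_M$.

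Together with (\ref{osc}) this proves
$$
|g^*M_z(f-v_t)|\le C_\sigma t^{1/2}\big(a(t)+a_1(t)+\|v_t\|_L\big)\|g\|_{t,L}.
$$
Now $(M_z+tL)(y_t-v_t)=M_z(f-v_t)-tLv_t$. Lemma \ref{LM} yields $\|y_t\|_L\le C_\sigma(a(t)+a_1(t)+\|v_t\|_L)$, and (\ref{model}) follows.

It remains to pass from $L$ to $H_z$. Put $q(t)=t^{1/2}\|y_t\|_L$, so that (\ref{model}) bounds $q$ in $L^2(dt/t)$. From $(M_z+tL)\,t\,\partial_ty_t=-tLy_t$ and Lemma \ref{LM} we get $\|t\,\partial_ty_t\|_M\le2q(t)$. Using $M_z(f-y_s)=sLy_s$ with $s=t/\rho$, we find
$$
(M_z+tH_z)(u_t-y_{\rho t})=\frac t\rho\,Ly_{t/\rho}+M_z(y_{t/\rho}-y_{\rho t})-tH_zy_{\rho t}.
$$
By (\ref{equiv}) and (\ref{half}), the three vectors on the right satisfy the hypothesis of Lemma \ref{LM} for $A=H$, with $\gamma$ equal to
$$
q(t/\rho),\qquad3\int_{t/\rho}^{\rho t}q(s)\,\frac{ds}s,\qquad\tfrac32\,q(\rho t),
$$
respectively. Also $t^{1/2}\|y_{\rho t}\|_H\le q(\rho t)$. Hence
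$$
t^{1/2}\|u_t\|_H\le2q(t/\rho)+4q(\rho t)+6\int_{1/\rho}^{\rho}q(st)\,\frac{ds}s .
$$
Dilations preserve the norm of $L^2(dt/t)$. So the norm of the right-hand side is at most $6+12\log\rho$ times that of $q$.
\end{proof}

\subsection{The third step---imaginary powers}
Let $T_z=M_z^{-1}H_z$, $T=M^{-1}H$ and $\wtd T=\wtd M^{-1}\wtd H$. By (\ref{half}) the eigenvalues of $T_z$ lie in the open right half-plane. Thus the principal power $T_z^{\ii\tau}$ is holomorphic in $z$ for $|z|\le R$.

\begin{tm}\label{step3}
If $\eta\le1/(2\sigma)$, then for all $\tau\in\R$
$$
\|\wtd T^{\ii\tau}-T^{\ii\tau}\|_M\le C_\sigma\,\eta\,\big(|\tau|+\log\log16\rho\big).
$$
\end{tm}

\begin{proof}
Euler's beta integral gives
$$
T_z^{\ii\tau}=\frac{\sinh\pi\tau}{\pi\tau}\int_0^\infty t^{-\ii\tau}\,T_z(I+tT_z)^{-2}\,dt .
$$
Let $u_t$ be as in Theorem \ref{step2}, and let $u_t'$ be formed in the same way from $\bar z$ and a vector $g$. Since $M_z^*=M_{\bar z}$ and $H_z^*=H_{\bar z}$,
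$$
g^*M_zT_z(I+tT_z)^{-2}f=(u_t')^*H_zu_t .
$$
Apply Theorem \ref{step2} to both factors, choose $g=T_z^{\ii\tau}f$, and use (\ref{half}). This gives
$$
\|T_z^{\ii\tau}\|_M\le K:=C_\sigma(1+\log\rho)^2e^{\pi|\tau|}\qquad(|z|\le R),
$$
where we may assume $K\ge e$.

For real $z$ the matrix $T_z^{\ii\tau}$ is $M_z$-unitary, so $\|T_z^{\ii\tau}\|_M\le\sqrt3<2$. In each half-disc the harmonic measure of the semicircle at $z$ equals $\frac2\pi\big|\arg\frac{R+z}{R-z}\big|\le2|z|/R$. The function $\log\|T_z^{\ii\tau}\|_M$ is subharmonic, and therefore $\|T_z^{\ii\tau}\|_M\le2K^{2|z|/R}$. In particular
$$
\|T_z^{\ii\tau}\|_M\le2e\qquad\text{for }|z|\le R':=\frac R{2\log K}.
$$
If $R'\ge1$, Schwarz's lemma gives $\|T_1^{\ii\tau}-T_0^{\ii\tau}\|_M\le4e/R'$. If $R'<1$, the same bound holds because $R\ge1$ and both matrices have norm less than $2$. Finally, $1/R'=4\sigma\eta\log K$.
\end{proof}

\subsection{The $\sin\Theta$ theorem}

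\begin{tm}\label{mainthm}
Let $(H,M)$ and $(\wtd H,\wtd M)$ be pairs of positive definite Hermitian matrices. Assume that $\rho^{-1}L\le H\le\rho L$ for a diagonally dominant $L$, that $M$ is $\sigma$-local with respect to $L$, and that (\ref{pert}) holds with real $\delta M$. Then (\ref{main}) holds for every partition of the eigenvectors with $\RelGap>0$. The constant $C_\sigma$ depends only on $\sigma$.
\end{tm}

\begin{proof}
Sines are at most $1$ and $\log\log16>1$, so we may assume $\eta\le1/(2\sigma)$. Then $\frac12M\le\wtd M\le\frac32M$. Hence $Z=X^{-1}\wtd X$ and its inverse have spectral norm at most $\sqrt2$. Let $Z_{21}=X_2^*M\wtd X_1$ be the lower left block of $Z$. The $M$-distance of $\wtd X_1w$ from $\cX_1$ is $\|Z_{21}w\|_2$, so
$$
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|_2\le\sqrt2\,\|Z_{21}\|_2 .
$$
The identity $X^{-1}(T^{\ii\tau}-\wtd T^{\ii\tau})\wtd X=\Lambda^{\ii\tau}Z-Z\wtd\Lambda^{\ii\tau}$ and Theorem \ref{step3} give
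\begin{equation}\label{diff}
\|Z_{21}-\Lambda_2^{\ii\tau}Z_{21}\wtd\Lambda_1^{-\ii\tau}\|_2\le C_\sigma\,\eta\,\big(|\tau|+\log\log16\rho\big).
\end{equation}

We now average over $\tau$, in the spirit of \cite{BDM}. Let $d$ be the least value of $|\log(\lambda/\wtd\lambda)|$ for $\lambda\in\Lambda_2$ and $\wtd\lambda\in\wtd\Lambda_1$. Fix a smooth function supported in $(-\frac12,\frac12)$, and let $p$ be the squared modulus of its Fourier transform, normalized to have integral $1$. Then $\int|\tau|\,p(\tau)\,d\tau<\infty$, and $\int e^{\ii\tau s}p(\tau)\,d\tau=0$ for $|s|\ge1$. Looking at single entries we see that
$$
\int_\R\Lambda_2^{\ii\tau/d}Z_{21}\wtd\Lambda_1^{-\ii\tau/d}\,p(\tau)\,d\tau=0 .
$$
Thus (\ref{diff}) implies $\|Z_{21}\|_2\le C_\sigma\eta\,(1/d+\log\log16\rho)$. Since $\RelGap=2\sinh(d/2)$, we have $1/d\le1+2/\RelGap$, and the theorem follows.
\end{proof}

\begin{ko}\label{cor}
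Let both pairs be positive definite, let $M$ be diagonal, and assume (\ref{pert}). If $S^*HS$ is diagonally dominant for some nonsingular diagonal $S$, then
$$
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|_2\le C\,\eta\,\Big(1+\frac1{\RelGap}\Big)
$$
with an absolute constant $C$. This applies whenever $H$ has nonpositive off-diagonal entries, and whenever the graph of $H$ is a forest. In particular it applies to all tridiagonal $H$.
\end{ko}

\begin{proof}
Congruence with $S$ preserves (\ref{pert}), the angles and the gap. So Theorem \ref{mainthm} applies with $\rho=\sigma=1$. If the off-diagonal entries of $H$ are nonpositive, then $H^{-1}$ is entrywise nonnegative. With $\mathbf 1=(1,\dots,1)^T$ and $S=\diag(H^{-1}\mathbf1)$, the matrix $SHS$ has nonpositive off-diagonal entries and positive row sums. If the graph is a forest, a diagonal unitary congruence first makes the off-diagonal entries nonpositive.
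\end{proof}

\section{Examples and counterexamples}

All lower bounds come from first order perturbation theory. Let $(F,G)$ be a positive definite pair with $G$-orthonormal eigenvectors $x_k$, and split its eigenvalues into disjoint sets $\Lambda_1$ and $\Lambda_2$. For Hermitian $E$ and small $\eta>0$, the eigenspace of $(F,G+\eta E)$ which continues $\cX_1$ is $\Ran(X_1+\eta X_2Y+O(\eta^2))$, where
\begin{equation}\label{first}
Y_{lk}=\frac{\lambda_k}{\lambda_l-\lambda_k}\,x_l^*Ex_k\qquad(\lambda_l\in\Lambda_2,\ \lambda_k\in\Lambda_1).
\end{equation}
Consequently $\|\sin\Theta_G(\cX_1,\wtd\cX_1)\|_2=\eta\|Y\|_2+O(\eta^2)$.

\subsection{Sharpness of the double logarithm}
We use the classical test matrix for triangular truncation. Let $A$ be the real symmetric matrix of order $2m$ with $A_{lk}=A_{kl}=\frac1{2(l-k)}$ for odd $l$ and even $k$, and zeros elsewhere. Its odd--even block is a Toeplitz matrix whose symbol has modulus $\pi/4$, so $\|A\|_2\le\pi/4$. On the other hand,
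\begin{equation}\label{hilb}
\frac1m\sum_{\substack{l<k\\ l\text{ odd},\ k\text{ even}}}\frac1{2(k-l)}=\frac1{2m}\sum_{p=1}^m\frac{m-p+1}{2p-1}\ge\frac{\log m-1}4 .
\end{equation}
Testing with constant vectors on the odd and on the even indices shows that the strictly triangular parts of $A$ have norm at least $(\log m-1)/4$.

\begin{ex}\label{sharp}
Write $A=U^TEU$ with $U$ orthogonal and $E$ diagonal. Let
$$
H=U\diag(4,4^2,\dots,4^{2m})U^T,\qquad M=I,\qquad\delta H=0,\qquad\delta M=\eta E,
$$
and let $\Lambda_1$ contain the even powers of $4$. Theorem \ref{mainthm} applies with $L=4^mI$, $\rho=4^m$ and $\sigma=1$, and $\RelGap\to\frac32$ as $\eta\to0$. All entries $Y_{lk}=\big(2(l-k)(4^{l-k}-1)\big)^{-1}$ are positive, and $Y_{lk}\ge\frac1{2(k-l)}$ for $l<k$. By (\ref{hilb}),
$$
\|Y\|_2\ge\tfrac14(\log m-1)\ge\tfrac14(\log\log16\rho-3).
$$
So the term $\log\log16\rho$ in (\ref{main}) cannot be replaced by one of smaller order.
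\end{ex}

\subsection{A hierarchy of large couplings}
The next lemma converts a chain of subspaces into a pair with large gaps.

\begin{lem}\label{hier}
Let $G$ be positive definite and $E$ Hermitian. Let $F_1,\dots,F_p$ be positive semidefinite with a positive definite sum. Put $\cN_0=\C^n$ and $\cN_j=\Ker(F_1+\dots+F_j)$. Let $\Pi_j$ be the $G$-orthogonal projection onto the $G$-orthogonal complement of $\cN_j$ in $\cN_{j-1}$, and set
$$
\cT=\sum_{i>j}\Pi_iG^{-1}E\,\Pi_j,\qquad F(\kappa)=\sum_j\kappa^{-j}F_j .
$$
If $\cT\ne0$, the spectrum of $(F(\kappa),G)$ can be split so that, as $\kappa\to\infty$, the relative gap tends to infinity and $\liminf\|Y\|_2\ge\frac14\|\cT\|_G$.
\end{lem}

\begin{proof}
The forms $\sum_{i\le j}u^*F_iu$ and $\sum_{i\le j}\|\Pi_iu\|_G^2$ have the same kernel and are therefore comparable. Multiplying by $\kappa^{-j}$ and summing, we get
$$
u^*F(\kappa)u\asymp\sum_j\kappa^{-j}\|\Pi_ju\|_G^2,
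$$
with constants independent of $\kappa\ge2$. By the minimax principle the eigenvalues form groups, and group $j$ has $\operatorname{rank}\Pi_j$ members $\lambda\asymp\kappa^{-j}$.

Let $u$ be a normalized eigenvector from group $j$. For $i<j$ the comparison gives $\|\Pi_iu\|_G^2=O(\kappa^{i-j})$. For $i>j$ the Cauchy--Schwarz inequality gives
$$
\lambda\|\Pi_iu\|_G^2=(\Pi_iu)^*F(\kappa)u=O\big(\kappa^{-(i+j)/2}\big)\|\Pi_iu\|_G .
$$
Thus the spectral projection of group $j$ converges to $\Pi_j$.

Let $\Lambda_1$ consist of the groups with indices in a set $J$, and write $\Pi_J=\sum_{j\in J}\Pi_j$. The quotient in (\ref{first}) tends to $-1$ if $\lambda_l$ is in a later group than $\lambda_k$, and to $0$ otherwise. Hence $\|Y\|_2\to\|(I-\Pi_J)\cT\Pi_J\|_G$. The average of $(I-\Pi_J)\cT\Pi_J$ over all subsets $J$ is $\cT/4$, so some $J$ has the required property.
\end{proof}

\subsection{Rotation in the energy scalar products}

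\begin{tm}\label{energy}
Let $\alpha>0$, $\beta\ge0$ and $K>0$. There are a diagonally dominant positive definite $H$ with nonpositive off-diagonal entries, a positive diagonal $M$, a real symmetric $E$ with $-H\le E\le H$, and a splitting of the spectrum, with the following property. For $(\wtd H,\wtd M)=(H+\eta E,M)$ and all small $\eta>0$,
$$
\RelGap\ge1\qquad\text{and}\qquad\|\sin\Theta_{\alpha H+\beta M}(\cX_1,\wtd\cX_1)\|_2>K\eta .
$$
\end{tm}

\begin{proof}
Multiplying $M$ by a small number changes neither the eigenspaces nor the gap, and makes $\beta M\le\alpha H$. So it suffices to treat the $H$-scalar product. We construct a spring network in a box with very different side lengths, and perturb the spring constants.

Let $A$ be the above matrix of order $N=2m$. The convex cone generated by the matrices $vv^T$, $v\in\Z^N$, is dense in the real positive semidefinite cone and so contains its interior. Since $\|A\|_2<1$, there are finite representations
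$$
\tfrac12(I\pm A)=\sum_v\pi_v^\pm\,vv^T,\qquad\pi_v^\pm\ge0 .
$$
By first splitting off a small multiple of $I$ we arrange that $\pi^\pm_{e_k}>0$ for all coordinate vectors $e_k$. Put $\pi_v=\pi_v^++\pi_v^-$.

For a large integer $\ell$ let $\ell_k=\ell^{N+1-k}$ and $Q=\prod_{k=1}^N\{0,\dots,\ell_k\}$. Let $Q_v=\{x\in Q:x+v\in Q\}$. On functions $u:Q\to\C$ with $u(0)=0$ define $H$ by
$$
u^*Hu=\frac1{|Q|}\sum_v\pi_v\sum_{x\in Q_v}|u(x+v)-u(x)|^2 .
$$
Define $E$ by the same formula with $\pi_v^+-\pi_v^-$ in place of $\pi_v$. These matrices have the stated structure. Below, $N$ and the weights are fixed and $\ell\to\infty$. As $|Q_v|/|Q|=1-O(1/\ell)$, the coordinate functions $g_j(x)=x_j$ satisfy
\begin{equation}\label{gram}
g_i^THg_j\to\delta_{ij},\qquad g_i^TEg_j\to A_{ij}.
\end{equation}

For $1\le j\le N$ let $S_j$ be the set of $x\in Q$ with $x_k\in\{0,\ell_k\}$ for some $k\le j$, and let $S_{N+1}=Q$. In Lemma \ref{hier} take $G=H$, and let $F_j$ be multiplication by the indicator of $S_j$. Then $\cN_j$ consists of the functions vanishing on $S_j$. We claim that
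\begin{equation}\label{claim}
\|g_j-\Pi_jg_j\|_H\to0\qquad(1\le j\le N).
\end{equation}

First, $g_j$ is close to $\cN_{j-1}$. This is trivial for $j=1$. For $j\ge2$ put $\chi(x)=\min\{1,\dist(x,S_{j-1})/\ell_j\}$, so that $\chi g_j\in\cN_{j-1}$. Since $0\le g_j\le\ell_j$, the function $(1-\chi)g_j$ has bounded increments along all edges. It is supported on a fraction $O(\ell_j/\ell_{j-1})=O(1/\ell)$ of $Q$. Hence $\|g_j-\chi g_j\|_H^2=O(1/\ell)$.

Second, $g_j$ is almost orthogonal to $\cN_j$. Write $\Sigma_v(u)=|Q|^{-1}\sum_{x\in Q_v}(u(x+v)-u(x))$. Telescope each increment along the translate of a fixed monotone lattice path from $0$ to $v$. This path stays in $Q$. As $x$ runs through $Q_v$, a step in direction $\pm e_k$ runs once through all but $O(|Q|/\ell)$ of the edges in that direction. Applying the Cauchy--Schwarz inequality to the missing edges, and using $\pi_{e_k}>0$, we get
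$$
\Sigma_v(u)=\sum_kv_k\Sigma_{e_k}(u)+O(\ell^{-1/2})\|u\|_H .
$$
Because $\sum_v\pi_vv_jv_k=\delta_{jk}$, it follows that
$$
g_j^THu=\sum_v\pi_vv_j\Sigma_v(u)=\Sigma_{e_j}(u)+O(\ell^{-1/2})\|u\|_H .
$$
For $u\in\cN_j$ the sum $\Sigma_{e_j}(u)$ telescopes to zero. This proves (\ref{claim}).

By (\ref{gram}), (\ref{claim}) and $\|H^{-1}E\|_H\le1$, the matrix $[g_i^TH\cT g_j]$ converges to the strictly lower triangular part of $A$. Thus $\liminf\|\cT\|_H\ge(\log m-1)/4$. Choose $m$, then $\ell$, then $\kappa$ large, and put $M=F(\kappa)$. Lemma \ref{hier} and (\ref{first}) give the assertion for the pairs $(M,H)$ and $(M,H+\eta E)$. Exchanging the two matrices of a pair inverts the eigenvalues, and changes neither the eigenspaces nor $\RelGap$.
\end{proof}

\subsection{Pentadiagonal matrices}

\begin{tm}\label{penta}
Let $K>0$. There are a real pentadiagonal positive definite $H$, a positive diagonal $M$, a real diagonal $E$ with $|E_{ii}|\le M_{ii}$, and a splitting of the spectrum, with the following property. For $(\wtd H,\wtd M)=(H,M+\eta E)$ and all small $\eta>0$,
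$$
\RelGap\ge1\qquad\text{and}\qquad\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|_2>K\eta .
$$
\end{tm}

\begin{proof}
We find a chain of subspaces with large $\cT$, realize it by a sparse pair, and then reduce the bandwidth.

\emph{The chain.} Let $e_0,\dots,e_m$ be the standard basis of $\C^{m+1}$, and let $\Xi e_i=(-1)^ie_i$. For $0<\varepsilon<1$ and $1\le i\le m$ put
$$
d_i=\frac{e_{i-1}-e_i}{\sqrt2},\qquad r_i=1-\varepsilon^i,\qquad\omega_i(z)=\frac{r_i-z}{1-r_iz}.
$$
Identify square summable sequences $(y(j))_{j\ge0}$ in $\C^{m+1}$ with functions $\sum_jy(j)z^j$ in the Hardy space $\mathcal H^2$. For $h\in\C^m$ let $(\Gamma h)(j)=\sum_ih_ir_i^jd_i$. Define
$$
\cK_J=\{y:\ \text{there is an $h$ with }y(j)=(\Gamma h)(j)\text{ for all }j\ge J\},\qquad J\ge0 .
$$
The orthogonal complement of $\cK_J$ consists of the functions $z^Jf(z)$ with $f\in\mathcal H^2$ and $d_i^Tf(r_i)=0$ for all $i$.

Form the Blaschke--Potapov product $\Phi=B_m\cdots B_1$, where $B_i=I-D_i+\omega_iD_i$. Here $D_i$ is defined, for $i=m,\dots,1$ in turn, as the orthogonal projection onto the line through $(B_m\cdots B_{i+1})(r_i)^Td_i$. Then $\Phi$ is unitary on the unit circle, $d_i^T\Phi(r_i)=0$, and $\Phi\mathcal H^2$ has codimension $m$. Therefore
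$$
\cK_J^\perp=z^J\Phi\,\mathcal H^2,\qquad\cK_{J+1}\ominus\cK_J=z^J\Phi\,\C^{m+1}.
$$
With respect to these layers, multiplication by $\Xi$ compresses to the block Toeplitz matrix with symbol $a=\Phi^{-1}\Xi\Phi=\sum_ka_kz^k$. The norms of the strictly triangular parts of its finite sections converge to the supremum norm of $a_+=\sum_{k\ge1}a_kz^k$, which is at least $\|a_+(1)\|_2$.

Outside the unit disc, including infinity, $a$ is holomorphic except for at most simple poles at the points $1/r_i$. Hence $a_+=\sum_i(\omega_i-r_i)C_i$, where
$$
C_i=\lim_{z\to1/r_i}\frac{a(z)}{\omega_i(z)}=U_i^{-1}(I-D_i)V_i^{-1}\,\Xi\,V_iD_iU_i ,
$$
with $U_i=(B_{i-1}\cdots B_1)(1/r_i)$ and $V_i=(B_m\cdots B_{i+1})(1/r_i)$.

Let $\varepsilon\to0$. Then $\omega_l(r_i)=1/\omega_l(1/r_i)$ tends to $1$ for $l>i$ and to $-1$ for $l<i$. So $V_i\to I$ and $D_i\to d_id_i^T$. The reflection $I-2d_ld_l^T$ exchanges $e_{l-1}$ and $e_l$. Thus $U_i$ tends to a permutation which sends $e_0$ to $e_{i-1}$ and fixes $e_i$. It follows that $C_ie_0\to\frac12(-1)^{i-1}(e_0+e_i)$. Since $\omega_i(1)=-1$,
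$$
a_+(1)e_0\to\sum_{i=1}^m(-1)^i(e_0+e_i),
$$
a vector of length at least $\sqrt m$. Fix $\varepsilon$ and $N$ so that the strictly triangular parts of the section $0\le J<N$ have norm greater than $\sqrt m/2$.

\emph{A sparse pair.} Let $\cY$ be the space of scalar sequences spanned by the first $N$ unit sequences and the sequences $(r_l^j)_{j\ge0}$, $1\le l\le m$. We work with vectors $(y,h)$, where $h\in\C^m$ and each of the components $y_0,\dots,y_m$ of $y$ lies in $\cY$. On this finite dimensional space let $G$ and $E$ be given by the forms $\|y\|^2+s\|h\|_2^2$ and $\sum_i(-1)^i\|y_i\|^2$, where $s>0$. For $1\le l\le N+1$ let $F_l$ be given by
$$
\sum_{j\ge N+1-l}\|y(j)-(\Gamma h)(j)\|_2^2,
$$
and let $F_{N+2}=G$.

Any tail of $\Gamma h$ determines $h$. So for $1\le l\le N+1$ the map $(y,h)\mapsto y$ is a bijection of $\cN_l$ onto $\cK_{N+1-l}$. As $s\to0$, the scalar product on $\cN_1$ converges to that of $\cK_N$. A compression of $\cT$ therefore converges to one of the triangular matrices just considered, and $\|\cT\|_G>\sqrt m/2$ for small $s$. By Lemma \ref{hier} we can fix $H^0=F(\kappa)$ and a splitting of the spectrum of $(H^0,G)$ with relative gap at least $2$ and $\|Y\|_2>\sqrt m/8$.

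\emph{Reduction of the bandwidth.} The $i$-th component of $\Gamma h$ involves only $h_i$ and $h_{i+1}$, with $h_0$ and $h_{m+1}$ absent. So the real matrix $H^0$ couples the block $y_i$ only to itself, to $h_i$ and to $h_{i+1}$, and it couples $h_i$ to $h_l$ only if $|i-l|\le1$. By Householder reduction choose real orthonormal coordinates $y_{i,1},\dots,y_{i,q}$ in each block, such that the diagonal block of $H^0$ is tridiagonal and $h_i$ is coupled only to $y_{i,1}$ within that block. Both $G$ and $E$ are diagonal in these coordinates.

Replace each $h_i$ by $q$ copies $h_i^1,\dots,h_i^q$, and order the variables as
$$
\dots,\ h_i^q,\ y_{i,1},\ h_{i+1}^1,\ y_{i,2},\ h_{i+1}^2,\ \dots,\ y_{i,q},\ h_{i+1}^q,\ y_{i+1,1},\ \dots
$$
Share the diagonal entries of $H^0$ and $G$ at $h_i$ equally among its copies. Assign the coupling of $y_{i,k}$ with $h_{i+1}$ to the copy $h_{i+1}^k$, and that of $y_{i,1}$ with $h_i$ to $h_i^q$. Assign the coupling of $h_i$ with $h_{i+1}$ to the pair $h_i^q,h_{i+1}^1$. This gives a pentadiagonal matrix $H^1$ and a positive diagonal matrix $M$. We extend $E$ by zero on the copies.

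The matrix $P$ of the form $\sum_{i,k}|h_i^{k+1}-h_i^k|^2$ is also pentadiagonal. On $\Ker P$ the forms of $H^1$, $M$ and $E$ are those of $H^0$, $G$ and the original $E$. Put $H=H^1+\nu P$ and let $\nu\to\infty$. By first order perturbation theory for $P+\nu^{-1}H^1$, cf.\ \cite{WE}, the eigenvalues of $(H,M)$ either tend to $+\infty$ or converge, together with their eigenvectors, to those of $(H^0,G)$. Put the divergent ones into $\Lambda_2$. For large $\nu$ the matrix $H$ is positive definite, the relative gap exceeds $1$, and $\|Y\|_2>\sqrt m/8$. It remains to take $m\ge64K^2$.
\end{proof}

We have not determined how fast the best constants in Theorems \ref{energy} and \ref{penta} grow with the order of the matrices.

\appendix
\section{Finite element pairs and penalty families}\label{App}

Consider $-\operatorname{div}(a\nabla u)=\lambda\,w\,u$ on a polyhedral domain in $\R^d$, with Dirichlet conditions on a nonempty union of boundary faces and natural conditions elsewhere. Let the symmetric matrix $a(x)$ and the density $w(x)$ be bounded above and below by positive constants. Take a shape regular simplicial mesh in which touching elements have comparable diameters $h_K$. Use continuous elements of a fixed degree in the Bernstein--B\'ezier basis, which for degree one consists of the hat functions.

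On an element $K$ the basis functions are nonnegative and sum to one. So the element stiffness matrix has the same kernel as the Laplacian $L_K$ of the complete graph on its nodes. By scaling it is spectrally equivalent to $h_K^{d-2}L_K$; compare \cite{BHV}. Let $L$ be $\sum_Kh_K^{d-2}L_K$ with the Dirichlet rows and columns removed. Then $L$ is diagonally dominant and (\ref{equiv}) holds.

The element mass matrix has nonnegative entries and is spectrally equivalent to $h_K^dI$, which gives $D\le\sigma M$. If $M_{ij}\ne0$ and $i\ne j$, then $i$ and $j$ belong to a common element $K$. In that case $c_{ij}\ge h_K^{d-2}$, while $L_{ii}=O(h_K^{d-2})$ and $M_{ij}\le\mu_i$. Thus $M$ is $\sigma$-local. Both $\rho$ and $\sigma$ depend only on $d$, the degree, the regularity constants of the mesh and the bounds on the coefficients.

Arbitrary measurable changes with $-\eta a\le\delta a\le\eta a$ and $|\delta w|\le\eta w$ satisfy (\ref{pert}). The replacement of $M$ by $D$ is not a small perturbation in this sense, but either matrix may serve as the unperturbed one.

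With a diagonal mass matrix only (\ref{equiv}) is needed. It then suffices that $a$ be uniformly comparable on each element to a scalar $a_K>0$, however these scalars vary, since one can take $L=\sum_Ka_Kh_K^{d-2}L_K$. Likewise, let $H_\kappa=H_b+\kappa H_e$, where $H_b$ and the semidefinite $H_e$ are each equivalent to a diagonally dominant matrix with constant $\rho$. This is the case for boundary and volume penalties on unions of faces or elements. Then $H_\kappa$ satisfies (\ref{equiv}) with the same $\rho$, so the constants in (\ref{main}) are uniform in $\kappa\ge0$. If we know only that $0\le H_e\le H_b$, as for a suitably scaled divergence penalty, then $\rho$ is multiplied by at most $1+\kappa$. In that case the second term of (\ref{main}) grows at most like $\log\log\kappa$.

\end{document}
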